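\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Individual Fairness under Group Fairness in Bipartite Matching:\\ Sublinear Loss for Non-Negligible Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We consider lotteries that assign items to platforms. Each item lies in at most $\Delta$ groups, every outcome must respect caps on the groups at each platform, and an item may be entitled to one of its top $k$ platforms with probability $L$. Panda, Louis and Nimbhorkar approximate these entitlements and the expected matching size within a factor $O(\Delta\log(n/\epsilon))$, with additive error $\epsilon$. Known packing algorithms lower this factor to $(1/4+o(1))\Delta$, which is optimal in the worst case.

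We go below this linear barrier whenever $\theta=L/k$ is at least $\Delta^{-o(1)}$. In expected polynomial time, for arbitrary caps and with no additive error, we compute one lottery over group-fair matchings that meets every entitlement within a factor
\[
O\Bigl(\min\Bigl\{\Delta,\ \ \Delta\,\frac{\log(2/\theta)}{\log\Delta},\ \ \Delta^{1-\theta}\log^{3/2}\Delta\Bigr\}\Bigr),
\]
each with its own value of $\theta$. The same bound applies to the expected size, with $\theta$ equal to the optimum divided by the number of edges. For all large $\Delta$, all $k\ge2$ and all $\theta\le1/\log^2\Delta$, we prove that the factor is optimal up to an absolute constant unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

\section{Introduction}
A school, a committee or a project team may limit the number of places that go to any one group. Such caps leave open which individuals get the places, and a deterministic rule may exclude some applicants altogether. A lottery can respect the caps in every outcome while promising each applicant a stated chance of a preferred place.

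Panda, Louis and Nimbhorkar \cite{PLN} formulated this task for bipartite matchings between \emph{items} and \emph{platforms}. They solve it exactly for disjoint groups. Their main theorem \cite[Theorem 4.1]{PLN} allows each of the $n$ items to lie in $\Delta$ groups. It scales the promised probabilities and the expected size down by a factor $O(\Delta\log(n/\epsilon))$, with an additive error $\epsilon$. General packing algorithms remove the logarithm. They cannot remove the linear dependence on $\Delta$, because the problem contains $\Delta$-set packing.

These guarantees treat all promises alike. An item entitled to its first choice with probability $1/2$ loses the same factor as an item with a minute claim spread over a long list. We show that the first item need only lose about $\sqrt\Delta$, whatever the caps and the other entitlements are.

\emph{The aim of this paper is to determine how the loss in an individual guarantee depends on the guarantee itself.}

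\subsection{An overview of our results and techniques}
The relevant parameter of an entitlement is its \emph{density}: the promised probability divided by the number of platforms that can honor it. Our loss is $o(\Delta)$ at density $\Delta^{-o(1)}$, and it is polynomially smaller than $\Delta$ at constant density. A hardness result matches it, up to a constant factor, at all densities up to $1/\log^2\Delta$.

The algorithm finds a fractional assignment $x$ that meets all individual constraints. It rounds $x$ so that the loss on an edge $e$ depends only on $x_e$. Our main tool is a weighted occupancy inequality for Glauber dynamics (Lemma~\ref{lem:occupancy}), which charges a selected edge about $\log(2/x_e)$. After polynomially many steps, each edge is often selected, or its selected neighbors carry an expected charge of $\Omega(\log\Delta)$, or the dynamics has a fair chance of exposing a valid inequality that $x$ violates. The charges let us treat all densities in a single lottery, and the violated inequalities drive the ellipsoid method. For large $x_e$ we combine independent sampling with Gaussian rounding, balanced so that all caps are handled at once.

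\section{Related Work}\label{sec:related}
The closest work is \cite{PLN}, whose model we use. Group-fair matchings are $b$-matchings in a bipartite hypergraph of rank $\Delta+1$, for which Parekh and Pritchard \cite{PP} give an LP-relative $\Delta$-approximation. They are also the feasible sets of a $(\Delta+1)$-matchoid, for which Hajiaghayi and Mittal \cite{HM} recently obtained the optimal ratio $(1/4+o(1))\Delta$. Both ratios carry over to lotteries by the method of Carr and Vempala \cite{CV}, so we take $(1/4+o(1))\Delta$ as the bound to beat. If all caps are at least $u$, sampling with alteration gives $O(\Delta^{1/u})$ \cite{BKNS}. Our sampling steps use that idea.

Logarithmic gains for independent sets in graphs of maximum degree $d$ have a long history. Alon \cite{Alon}, building on Shearer \cite{Shearer}, proved that the independence ratio is $\Omega(\log d/(d\log 2r))$ when neighborhoods are $r$-colorable. Bansal, Gupta and Guruganesh \cite{BGG} combine a coloring theorem of Johansson with a lifted relaxation to obtain such a gain in time exponential in $d$. Dhawan \cite{Dhawan} studies fractional colorings of locally colorable graphs. Liu et al.\ \cite{LMRRW} introduced locally stationary distributions to analyze Glauber dynamics on triangle-free graphs, and Davies and Tan \cite{DT} extend this approach through short update sequences. Passing from occupancy inequalities to fractional colorings is due to Molloy and Reed \cite{MR}; see also \cite{DJKP}. Section~\ref{sec:glauber} builds on these ideas. Our setting needs a separate parameter for every vertex, a certificate when rounding fails, and time polynomial in the degree.

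Gaussian threshold rounding comes from Karger, Motwani and Sudan \cite{KMS} and Halperin \cite{Halperin}. Our reduction starts from a theorem of Chan \cite{Chan}. Its sparsification and its encoding of inconsistent labels follow the approach of Lee, Svensson and Thiery \cite{LST}. We trade alphabet size against arity to control the density, and add a reserve platform to make the individual constraints exactly feasible.

\section{Preliminaries}
{\bf The problem:} We are given a bipartite graph $G=(A\cup P,E)$ with $n$ items $A$ and $m$ platforms $P$, and groups $A_1,\dots,A_\chi\subseteq A$. Every item lies in at most $\Delta$ groups, where $2\le\Delta\le\max\{2,\chi\}$. Every item ranks the platforms. Let $E_a$ be the set of edges at item $a$, and let $E_{a,k}$ consist of those leading to its top $k$ platforms. Let $E_{p,h}$ be the set of edges between $p$ and $A_h$, and put $\kappa=\max_a|E_a|$. We write $x(S)=\sum_{e\in S}x_e$, and $\log$ has base two.

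\begin{definition}[\bf Group fairness]
A \emph{matching} is a set $M\subseteq E$ with at most one edge at each item. Given nonnegative integer \emph{caps} $u_{p,h}$, it is \emph{group-fair} if $|M\cap E_{p,h}|\le u_{p,h}$ for all $p,h$.
\end{definition}

One platform per item is the reading under which the LP of \cite{PLN} expresses the probabilities below. We delete all edges subject to a zero cap, and assume that $E\neq\emptyset$.

\begin{definition}[\bf Probabilistic individual fairness]
For a distribution $\cD$ over matchings, put $\cD[a,k]=\Pr_{M\sim\cD}[M\cap E_{a,k}\ne\emptyset]$. Given rationals $L_{a,k},U_{a,k}\in[0,1]$, call $\cD$ \emph{individually fair} if $L_{a,k}\le\cD[a,k]\le U_{a,k}$ for all $a\in A$ and $k\in[m]$. Call $x\in[0,1]^E$ \emph{fair} if $L_{a,k}\le x(E_{a,k})\le U_{a,k}$ for all $a,k$.
\end{definition}

{\bf Objective:} An instance is \emph{feasible} if some distribution over group-fair matchings is individually fair. In that case $\OPT$ is the largest expected matching size under such a distribution. Statements about $\OPT$ refer to feasible instances.

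\subsection{Results}
\subsubsection{Known hardness results}
With one platform, unit caps and no individual constraints, the problem is $\Delta$-set packing. For every $\eta>0$ and all large $\Delta$, it cannot be approximated within $\Delta/(4+\eta)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ \cite[Theorem 1.5]{HM}. A sublinear factor must therefore depend on a second parameter.

\subsubsection{Algorithmic results}
For a sufficiently large absolute integer constant $C$, define $F(0)=C\Delta$ and
\begin{equation}\label{eq:F}
F(\theta)=C\min\Bigl\{\Delta,\ \Delta\frac{\log(2/\theta)}{\log\Delta},\ \Delta^{1-\theta}\log^{3/2}\Delta\Bigr\}\qquad(0<\theta\le1).
\end{equation}
This function is nonincreasing and at least $1$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every feasible instance, one can compute in expected polynomial time a distribution $\cD$ over group-fair matchings with expected size at least $\OPT/F(\OPT/|E|)$ and
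\[
\frac{L_{a,k}}{F(L_{a,k}/k)}\le\cD[a,k]\le U_{a,k}\qquad\text{for all }a,k.
\]
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]\label{thm:hardinformal}
For large $\Delta$, $k\ge2$ and $L/k\le1/\log^2\Delta$, the factor $F(L/k)$ is optimal up to an absolute constant unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem}

Table~\ref{tab} gives some values. The factor for the size is sublinear only when $\OPT/|E|\ge\Delta^{-o(1)}$. This holds, for example, if $\kappa=\Delta^{o(1)}$ and every item is entitled to a constant chance of being matched.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Density $\theta$ & Via \cite{HM,CV} & Theorem~\ref{thm:informal} & Order optimal?\\
\hline
$\Delta^{-\Omega(1)}$ & $(1/4+o(1))\Delta$ & $O(\Delta)$ & yes\\
$2^{-\sqrt{\log\Delta}}$ & $(1/4+o(1))\Delta$ & $O(\Delta/\sqrt{\log\Delta})$ & yes\\
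$1/\log^2\Delta$ & $(1/4+o(1))\Delta$ & $O(\Delta\log\log\Delta/\log\Delta)$ & yes\\
constant & $(1/4+o(1))\Delta$ & $O(\Delta^{1-\theta}\log^{3/2}\Delta)$ & not claimed\\
\hline
\end{tabular}
\caption{Loss in individual fairness. The factor in \cite{PLN} is $O(\Delta\log(n/\epsilon))$ in every row. Optimality is in the sense of Theorem~\ref{thm:hardinformal}.}
\label{tab}
\end{table}

\subsection{Extension of Results}
The same lottery can also retain the best worst-case constant.

\begin{theorem}\label{thm:ext}
Let $\alpha\ge1$ and $\eta\in(0,1)$ be rational. Suppose that, on a class of instances, a randomized polynomial-time algorithm finds an $\alpha$-approximate maximum-weight group-fair matching with probability at least $2/3$. On that class, the conclusions of Theorem~\ref{thm:main} hold with high probability with $F$ replaced by $\min\{(1+\eta)^2\alpha,\ (1+1/\eta)F\}$.
\end{theorem}

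By \cite[Theorem 1.2]{HM}, weighted $j$-matchoid has a randomized $(j/4+O(j/\log j))$-approximation in polynomial time for each fixed $j$. For fixed $\Delta$ we may thus take $\alpha=\Delta/4+O(\Delta/\log\Delta)$. The proof of Theorem~\ref{thm:ext} is in Appendix~\ref{app}.

\section{Density-sensitive bicriteria approximation algorithm}
Part 2 of the next theorem has the two-sided form used in \cite{PLN}.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There is a Las Vegas algorithm, with expected running time polynomial in the input size (including $\Delta$), that either correctly reports infeasibility or returns a fair vector $x$ and an explicit distribution $\cD$ over polynomially many group-fair matchings. They satisfy $x(E)\ge\OPT$ if the instance is feasible, and
\begin{equation}\label{eq:edge}
\frac{x_e}{F(x_e)}\le\Pr_{M\sim\cD}[e\in M]\le x_e\qquad\text{for all }e\in E.
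\end{equation}
Moreover:
\begin{enumerate}
\item $L_{a,k}/F(L_{a,k}/k)\le\cD[a,k]\le U_{a,k}$ for all $a,k$, and the expected size is at least $\OPT/F(\OPT/|E|)$.
\item Given rationals $\epsilon\in[0,1]$ and $f\ge F(\epsilon/\kappa)$, one can convert $\cD$ in polynomial time into a distribution $\cD'$ over group-fair matchings with expected size at least $(\OPT-\epsilon n)/f$ and
\[
\frac{L_{a,k}-\epsilon}{f}\le\cD'[a,k]\le\frac{U_{a,k}}{f}\qquad\text{for all }a,k.
\]
\end{enumerate}
\end{theorem}

On an infeasible instance the algorithm may still return a distribution. The individual guarantees then hold as stated.

\subsection{Model Formulation}
Let $\cP$ be the convex hull of the matrices $\mathbf 1_M\mathbf 1_M^{\top}$ over all group-fair matchings $M$. For a symmetric matrix $Y$ indexed by $E$, we denote its diagonal by $x$. Every $Y\in\cP$ satisfies the following constraints of Lov\'asz--Schrijver type \cite{LS}:
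\begin{align}
&0\le Y_{ee'}\le1,\quad x(E_a)\le1,\quad x(E_{p,h})\le u_{p,h}&&\forall e,e',a,p,h,\label{c1}\\
&\textstyle\sum_{e'\in E_{p,h}}Y_{ee'}\le u_{p,h}\,x_e&&\forall e,p,h,\label{c2}\\
&\begin{pmatrix}1&x^\top\\x&Y\end{pmatrix}\succeq0,\quad\text{equivalently}\quad Y-xx^\top\succeq0.\label{c3}
\end{align}
A \emph{cut} for $Y$ is a linear inequality that holds on $\cP$ and fails at $Y$. If a rational $Y$ violates \eqref{c1}--\eqref{c3}, we can find a cut in polynomial time, using Gaussian elimination for \eqref{c3}. Put
\[
\cP_T=\{Y\in\cP: x\text{ is fair and }x(E)\ge T\}.
\]
This polytope is nonempty exactly when the instance is feasible and $T\le\OPT$.

\subsection{Algorithm}
There is one rounding procedure for each term of \eqref{eq:F}. In the next three lemmas, $Y$ is rational and satisfies \eqref{c1}--\eqref{c3}. An edge is \emph{heavy} if $x_e\ge1/\Delta$. All implied constants are absolute.

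\begin{lemma}\label{lem:greedy}
In deterministic polynomial time one can compute a distribution over group-fair matchings with marginals $x/(\Delta+1)$.
\end{lemma}

\begin{lemma}\label{lem:glauber}
A randomized polynomial-time procedure returns a cut or a group-fair matching $M$, such that every heavy edge $e$ satisfies
\[
\Pr[\text{a cut is returned, or }e\in M]=\Omega\Bigl(\frac{x_e\log\Delta}{\Delta\log(2/x_e)}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Given a rational $\theta\in(0,1)$, a randomized polynomial-time procedure returns a group-fair matching that contains each edge $e$ with $x_e\ge\theta$ with probability $\Omega(\theta\Delta^{\theta-1}/\sqrt{\log\Delta})$.
\end{lemma}

Let $J=\lceil\log\Delta\rceil+1$. A \emph{trial} runs Lemma~\ref{lem:glauber} with probability $1/2$. Otherwise it runs Lemma~\ref{lem:gauss} with $\theta$ uniform in $\{1/J,\dots,(J-1)/J\}$. Algorithm~\ref{alg} turns trials into a cut or an explicit distribution. We will call it from the ellipsoid method.

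\begin{algorithm}[ht]
\caption{Round-or-Cut$(Y)$}\label{alg}
If $Y$ violates \eqref{c1}--\eqref{c3}, return a cut\;
For each heavy $e$, compute a rational $y_e\in[2x_e/F(x_e),\,3x_e/F(x_e)]$\;
\Repeat{every heavy edge $e$ has marginal at least $y_e$ under $\cD_1$}{
Run a batch of $\Theta(\Delta^2\log(2|E|))$ independent trials\;
If some trial gives a cut, return it\;
Let $\cD_1$ be the empirical distribution of the batch\;}
Return the equal mixture of $\cD_1$ and the distribution from Lemma~\ref{lem:greedy}\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:glauber} and~\ref{lem:gauss} are proved in Sections~\ref{sec:glauber} and~\ref{sec:gauss}. Lemma~\ref{lem:greedy} follows from \cite{PP,CV}, but the greedy peeling of \cite{PLN} also gives it directly.

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Start with $z=x$. While $z\ne0$, take a maximal group-fair matching $M_i$ in the support of $z$, and subtract $\alpha_i\mathbf 1_{M_i}$ from $z$, where $\alpha_i=\min_{e\in M_i}z_e$. After at most $|E|$ rounds, $x=\sum_i\alpha_i\mathbf 1_{M_i}$.

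An edge $(a,p)$ of the last matching is in the support in every round. By maximality, each $M_i$ matches $a$ or fills the cap at $p$ of a group containing $a$. The rounds that match $a$ have total weight $x(E_a)\le1$. Those that fill a given cap have total weight at most $x(E_{p,h})/u_{p,h}\le1$. Hence $\sum_i\alpha_i\le\Delta+1$. Give $M_i$ probability $\alpha_i/(\Delta+1)$, and give the rest to the empty matching.
\end{proof}

\begin{lemma}\label{lem:oracle}
In expected polynomial time, Algorithm~\ref{alg} returns a cut or a distribution over group-fair matchings in which every edge $e$ has marginal at least $x_e/F(x_e)$.
\end{lemma}
\begin{proof}
Write $F_0=F/C$, and let $e$ be heavy. The second term of the minimum $F_0(x_e)$ is at most $2\Delta$. If $x_e<1/J$, the third term is at least $\Delta/2$, so the second is $O(F_0(x_e))$. If $x_e\ge1/J$, one of the $J-1$ values of $\theta$ satisfies $\max\{x_e/2,x_e-1/J\}\le\theta\le x_e$, and $\Delta^{1/J}\le2$. In both cases, Lemmas~\ref{lem:glauber} and~\ref{lem:gauss} show that a trial gives a cut or selects $e$ with probability $\Omega(x_e/F_0(x_e))$. This probability is $\Omega(\Delta^{-2})$, and it is at least $2y_e$ when $C$ is large enough.

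By Chernoff's bound and a union bound, each batch ends the algorithm with probability at least $1/2$. A returned distribution has the required marginals on heavy edges by the stopping rule. Every other edge has $F_0(x_e)\ge\Delta/2$, so its marginal $x_e/(2\Delta+2)$ from Lemma~\ref{lem:greedy} suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following form of the ellipsoid method \cite[Chapter 6]{GLS}. Given a bound on the encoding length of each inequality defining a rational polyhedron, and a separation oracle, one can find a point of the polyhedron or establish emptiness in oracle-polynomial time. Since $\cP$ has $0/1$ vertices, $\cP_T$ has a bound polynomial in the lengths of the input and of $T$.

Run this method on $\cP_T$. At a query $Y$, return a violated fairness or size constraint if there is one, and otherwise call Algorithm~\ref{alg}. If the call returns a distribution, stop and declare \emph{success}. Every earlier answer is a valid separation for $\cP_T$. If the method ends with a point of $\cP_T$, call Algorithm~\ref{alg} there; it succeeds because no cut exists. Thus we either prove $\cP_T=\emptyset$ or succeed with a fair $x$ satisfying $x(E)\ge T$.

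Try $T=0$, and report infeasibility if $\cP_0$ is found empty. If the instance is feasible, $\OPT$ has denominator at most $2^s$ for a computable, polynomially bounded $s$. Binary search in $[0,|E|+1]$ gives a successful value $T_1$ and a value $T_2>\OPT$ with $T_2-T_1<2^{-2s}$. The interval $[T_1,T_2]$ contains at most one rational of denominator at most $2^s$. Find it by continued fractions, if it exists, and try it too. If $\OPT>T_1$, this rational is $\OPT$ and the run succeeds. So the success with the largest $x(E)$ has $x(E)\ge\OPT$.

We can lower the marginal of an edge to any smaller nonnegative rational by deleting the edge from matchings in the support, splitting at most one of them. Lowering each marginal to at most $x_e$ gives \eqref{eq:edge}.

For Part 1, $\cD[a,k]$ is the sum of the marginals on $E_{a,k}$, so it is at most $U_{a,k}$. Let $\varphi(\theta)=\theta/F(\theta)$. This is the maximum of positive multiples of $\theta$, $\theta/\ln(2/\theta)$ and $\theta\Delta^\theta$. All three are increasing and convex on $[0,1]$ and vanish at $0$; the second has derivative $1/\ln(2/\theta)+1/\ln^2(2/\theta)$. Since $|E_{a,k}|\le k$, Jensen's inequality gives
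\[
\cD[a,k]\ge\sum_{e\in E_{a,k}}\varphi(x_e)\ge k\,\varphi(L_{a,k}/k)=\frac{L_{a,k}}{F(L_{a,k}/k)}.
\]
The same argument on $E$ bounds the size.

For Part 2, lower each marginal to at most $x_e/f$. Edges with $x_e\ge\epsilon/\kappa$ then have marginal exactly $x_e/f$. The remaining edges have total $x$-value at most $\epsilon$ at each item.
\end{proof}

\section{Rounding by Glauber Dynamics}\label{sec:glauber}
We first treat pairwise conflicts. Let $H$ be a graph of maximum degree at most $d$, where $d\ge256$ is a power of two. Each vertex $v$ has a value $x_v\in(0,1]$ and a neighborhood $N(v)$. Define
\[
\ell_v=\lceil\log(64/x_v)\rceil,\qquad \lambda=\tfrac18\log d,\qquad \rho=2\log d,\qquad B=d^{1/4}.
\]
Call a vertex set $S$ \emph{cheap} if $\ell(S)<\lambda$.

\begin{observation}\label{obs:count}
A set $Z$ with $x(Z)\le2\rho$ has at most $B$ cheap subsets.
\end{observation}
\begin{proof}
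Their number is at most
$\sum_{S\subseteq Z}2^{\lambda-\ell(S)}\le2^\lambda\prod_{w\in Z}(1+x_w/64)\le2^{\lambda+x(Z)/32}\le B$.
\end{proof}

A step of \emph{Glauber dynamics} picks a uniform vertex. If changing its membership in the current set leaves the set independent, the change is made with probability $1/2$. For a distribution $\mu$ on independent sets, let
\[
\partial_v(\mu)=\sum_{I\not\ni v:\ I\cup\{v\}\text{ independent}}|\mu(I)-\mu(I\cup\{v\})|,
\qquad \partial(\mu)=\sum_v\partial_v(\mu).
\]
The next lemma is a form of the local stationarity principle of \cite{LMRRW}.

\begin{lemma}\label{lem:stationary}
Let $H$ have $\nu\ge1$ vertices and put $T=2\nu^3d^4$. Run the dynamics from $\emptyset$ for a number of steps chosen uniformly from $\{0,\dots,T-1\}$. The resulting distribution $\mu$ has $\partial(\mu)\le d^{-2}$.
\end{lemma}
\begin{proof}
Let $\mu_t$ be the law after $t$ steps. Let $\mu_t^v$ be obtained by averaging $\mu_t$ on each pair of independent sets that differ only in $v$. Then $\mu_{t+1}=\frac1\nu\sum_v\mu_t^v$ and $\|\mu_t-\mu_t^v\|_1=\partial_v(\mu_t)$. Write $\Ent$ for Shannon entropy in nats. As $\mu_t^v$ is constant on each pair, Pinsker's inequality gives
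\[
\Ent(\mu_t^v)-\Ent(\mu_t)=\mathrm{KL}(\mu_t\,\|\,\mu_t^v)\ge\tfrac12\partial_v(\mu_t)^2.
\]
Entropy is concave and lies in $[0,\nu]$. Summing over $t$ shows that the average of $\partial_v(\mu_t)^2$ over $v$ and $t<T$ is at most $2\nu/T$. Convexity of $\partial$ and Cauchy--Schwarz give $\partial(\mu)\le\nu\sqrt{2\nu/T}=d^{-2}$.
\end{proof}

For an independent set $I$, let
\[
Z_v(I)=\{w\in N(v)\setminus I: I\cup\{w\}\text{ is independent}\}.
\]
Call $I$ a \emph{witness} if, for some $v$, the set $Z=Z_v(I)$ has $x(Z)\ge\rho$ but has fewer than $d^2=2^\rho$ independent subsets. In that case
\begin{equation}\label{eq:cert}
x(Z)\ge\rho,\quad\text{and every independent subset of $Z$ has at most $\rho-1$ vertices.}
\end{equation}
We can recognize a witness in polynomial time. For each $v$, list the independent subsets of $Z_v(I)$ in order of size, by extending sets already listed, and stop after $d^2$ sets.

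\begin{lemma}[Weighted occupancy]\label{lem:occupancy}
Suppose $\partial(\mu)\le d^{-2}$. For $I\sim\mu$, let $\pi_w=\Pr[w\in I]$ and $\beta=\Pr[I\text{ is a witness}]$. Every vertex $v$ satisfies
\[
2B\pi_v+\frac1\lambda\sum_{w\in N(v)}\ell_w\pi_w+2Bd\beta\ge\frac12.
\]
\end{lemma}
\begin{proof}
Write $\partial=\partial(\mu)$. Call $I$ \emph{low} if $I\cap N(v)$ is cheap. Call it \emph{rich} if $x(Z_v(I))\ge\rho$, and \emph{poor} otherwise. Let $\cR$ and $\cQ$ be the families of rich low sets and poor low sets. We compare probabilities along paths of independent sets in which consecutive sets differ in one vertex. By the triangle inequality, the mass of the first set is at most the mass of the last set plus the absolute differences along the path.

\emph{Rich sets.} Let $I\in\cR$ be a non-witness, and take the first $d^2$ independent subsets $S$ of $Z_v(I)$ in order of size. This family is closed under taking subsets, so each member has $|S|\le\rho$. For each $S$, form a path from $I$ to $I\cup S$ by adding one vertex at a time.

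A set $I'$ on such a path satisfies $x(I'\cap N(v))\le|I'\cap N(v)|\le\lambda+\rho\le2\rho$. The starting set $I$ is obtained from $I'$ by replacing $I'\cap N(v)$ with a cheap subset of it. By Observation~\ref{obs:count}, there are at most $B$ possible starting sets. Hence $I'$ lies on at most $Bd^2$ paths, and it is the last set of at most $B$ paths. Summing over all paths gives $d^2(\mu(\cR)-\beta)\le B+Bd^2\partial$, so
\begin{equation}\label{eq:rich}
\mu(\cR)\le\beta+2B/d^2.
\end{equation}

\emph{Poor sets.} From $I\in\cQ$, delete the vertices of $I\cap N(v)$ in a fixed order. Stop when none remains or when the next deletion would give a rich set. Call the last set a \emph{root}. Every set $I'$ on this path is poor and low, and $I\setminus I'$ is a cheap subset of $Z_v(I')$. Since $x(Z_v(I'))<\rho$, Observation~\ref{obs:count} shows that $I'$ lies on at most $B$ of these paths. Therefore
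\begin{equation}\label{eq:poor}
\mu(\cQ)\le B\,\mu(\text{roots})+B\partial.
\end{equation}

Roots containing $v$ have mass at most $\pi_v$. Roots disjoint from $N(v)\cup\{v\}$ have mass at most $\pi_v+\partial$, because adding $v$ is injective. Every other root becomes a member of $\cR$ when one neighbor of $v$ is deleted. Each member of $\cR$ arises from at most $d$ roots in this way, so these roots have mass at most $d\mu(\cR)+\partial$. With \eqref{eq:rich} and \eqref{eq:poor}, we obtain
\begin{align*}
\Pr[I\text{ is low}]&\le2B\pi_v+(1+Bd)\mu(\cR)+3B\partial\\
&\le2B\pi_v+2Bd\beta+4d^{-1/2}+3d^{-7/4}\ \le\ 2B\pi_v+2Bd\beta+\tfrac12.
\end{align*}
By Markov's inequality, $\Pr[I\text{ is not low}]\le\lambda^{-1}\sum_{w\in N(v)}\ell_w\pi_w$. Adding the two bounds proves the lemma.
\end{proof}

We next turn this inequality into a guarantee for each vertex.

\begin{lemma}\label{lem:quota}
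In time polynomial in $d$ and the input size, a randomized procedure returns a set $Z$ satisfying \eqref{eq:cert} or an independent set $I$. For each $v$, the probability that it returns such a $Z$, or that $v\in I$, is at least $\log d/(256\,d\,\ell_v)$.
\end{lemma}
\begin{proof}
Let $Q=32d^2\max_w\ell_w$, and give each vertex the quota
\[
b_w=\Bigl\lfloor\frac{Q\lambda}{8d\ell_w}\Bigr\rfloor\ge\frac{Q\lambda}{16d\ell_w}.
\]
A vertex is \emph{active} while it has been selected fewer than $b_w$ times. In each of $Q$ rounds, select an independent set by applying Lemma~\ref{lem:stationary} to the subgraph induced by the active vertices. If no vertex is active, select $\emptyset$. If the selected set is a witness in that subgraph, stop and return its set $Z$. If this never happens, return the set from a uniformly random round.

Let $\tau$ count the executed rounds in which $v$ is active. Apply Lemma~\ref{lem:occupancy} to each such round, conditioned on the past, then sum and take expectations. Each $w$ is selected at most $b_w$ times, and at most one witness occurs. Using $B\lambda\le d$ and $\ell_v\ge6$, we get
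\[
\frac{\mathbb E\tau}{2}\le2Bb_v+\frac1\lambda\sum_{w\in N(v)}\ell_wb_w+2Bd\le\frac Q{24}+\frac Q8+\frac Q{16}<\frac Q4.
\]
Thus $\tau<Q$ with probability at least $1/2$. In that event, a set $Z$ is returned or $v$ is selected $b_v$ times. The desired probability is at least $b_v/(2Q)\ge\log d/(256d\ell_v)$.
\end{proof}

It remains to handle caps larger than one. The following estimate is also used in Section~\ref{sec:gauss}.

\begin{observation}\label{obs:mark}
Let $x$ satisfy \eqref{c1}, and mark each edge $e$ independently with probability at most $qx_e$. If $u=u_{p,h}\ge1$, the expected number of fully marked $u$-element subsets of $E_{p,h}$ is at most $(qu)^u/u!\le(3q)^u$.
\end{observation}

\begin{proof}[Proof of Lemma~\ref{lem:glauber}]
Let $d$ be the least power of two that is at least $\max\{256,\sqrt\Delta\}$, and put $q=1/(12d)$. Two edges \emph{conflict} if they lie in a common set $E_{p,h}$ with cap one. Mark each heavy edge $e$ independently with probability $qx_e$. Simultaneously discard every marked edge $e$ for which one of the following holds:
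\begin{enumerate}
\item Its item has another marked edge.
\item It lies in a set $E_{p,h}$ with $u_{p,h}\ge2$ that has at least $u_{p,h}$ other marked edges.
\item It conflicts with more than $d$ marked edges.
\end{enumerate}
Condition on $e$ being marked. The first event has probability at most $q$. The second has probability at most $\Delta(3q)^2\le1/16$, by Observation~\ref{obs:mark}. The third has probability at most $q\Delta/d\le1/12$, by Markov's inequality. So $e$ is marked and survives with probability at least $qx_e/2$.

Let $H$ be the conflict graph on the survivors. Its maximum degree is at most $d$, and its independent sets are group-fair matchings. Apply Lemma~\ref{lem:quota}. If it returns $Z$, then every group-fair matching has at most $\rho-1$ edges in $Z$, so $x(Z)\le\rho-1$ is a cut. The probability of a cut or of selecting $e$ is at least
\[
\frac{qx_e}{2}\cdot\frac{\log d}{256d\ell_e}.
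\]
The lemma follows since $d^2=O(\Delta)$, $\log d\ge\frac12\log\Delta$ and $\ell_e\le7\log(2/x_e)$.
\end{proof}

\section{Rounding for Large Entitlements}\label{sec:gauss}
Among edges of value at least $\theta$, small caps hold automatically and large caps are protected by independent sampling. We choose the sampling rate so that a single value of the cap remains, and protect it by Gaussian rounding.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $V=\{e:x_e\ge\theta\}$, and let $u\ge1$ be the integer with $\frac{u-1}{u}<\theta\le\frac{u}{u+1}$. Set
\[
\delta=u-(u+1)\theta\in[0,1),\qquad D=\Delta^{1/(u+1)},\qquad q=\frac1{12D},\qquad t=\sqrt{2\delta\ln D}.
\]
Note that $1+\delta=(u+1)(1-\theta)$. Let $s_e=\theta/x_e\le1$ and $S=\operatorname{diag}(s_e)$. With all matrices restricted to $V$, define
\[
\Sigma=S(Y-xx^\top)S+\operatorname{diag}\bigl(\theta(1-s_e)\bigr)\succeq0.
\]
Its diagonal entries are $\theta(1-\theta)$, and its other entries are $s_es_{e'}Y_{ee'}-\theta^2$. Draw a centered Gaussian vector $g$ with covariance $\Sigma/(\theta(1-\theta))$. Independently, mark each $e\in V$ with probability $q\theta$. An edge is a \emph{candidate} if it is marked and $g_e>t$. Return the candidates that belong to no item constraint or cap violated by the set of all candidates. This is a group-fair matching.

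Let $\Psi(t)$ be the upper tail of the standard normal distribution. For $t\ge0$, the function $\Psi(t)\exp(t^2/2)$ is decreasing and is $\Omega(1/(1+t))$. Consider a set $W\subseteq V\cap E_{p,h}$ with $u_{p,h}=u$ and $|W|=u+1$. For $e\in W$, constraint \eqref{c2} gives
\[
\sum_{e'\in W}\Sigma_{ee'}\le\theta+s_e(u-1)x_e-(u+1)\theta^2=\theta\delta.
\]
So the average of $g$ over $W$ has variance at most $\delta/(1+\delta)$. If $\delta>0$, then
\begin{equation}\label{eq:gauss}
\Pr[g_e>t\text{ for all }e\in W]\le\Psi\bigl(t\sqrt{1+1/\delta}\bigr)\le\Psi(t)\exp\bigl(-t^2/(2\delta)\bigr)=\Psi(t)/D.
\end{equation}
If $\delta=0$, the average vanishes almost surely and this probability is zero.

Now condition on $e$ being a candidate, and consider a set $E_{p,h}$ containing $e$.
\begin{enumerate}
\item If $u_{p,h}<u$, then $|V\cap E_{p,h}|\le u_{p,h}/\theta<u_{p,h}+1$. The cap cannot be violated.
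\item If $u_{p,h}>u$, Observation~\ref{obs:mark} bounds the probability of a violation by $(4D)^{-(u+1)}\le1/(4\Delta)$.
\item If $u_{p,h}=u$, sum over the $u$-element sets of other edges. Observation~\ref{obs:mark} and \eqref{eq:gauss} bound the probability by $(4D)^{-u}/D\le1/(4\Delta)$.
\end{enumerate}
The item constraint is violated with probability at most $q\le1/12$. Hence $e$ is returned with probability at least
\[
\tfrac23\,q\theta\Psi(t)=\Omega\Bigl(\frac{\theta D^{-1-\delta}}{1+t}\Bigr)=\Omega\Bigl(\frac{\theta\Delta^{\theta-1}}{\sqrt{\log\Delta}}\Bigr).
\]
Each $g_e$ has bounded density, so polynomially many bits of precision change these probabilities negligibly. The output is group-fair at any precision.
\end{proof}

\section{Hardness of Approximation}
\begin{theorem}[Formal version of Theorem~\ref{thm:hardinformal}]\label{thm:hard}
There are absolute constants $c_0>0$ and $\Delta_0$ with the following property. Fix integers $\Delta\ge\Delta_0$ and $k\ge2$, and a rational $L\in(0,1]$ with $L/k\le1/\log^2\Delta$. Consider feasible instances with $k$ platforms and at most $\Delta$ groups per item, whose only nontrivial individual constraints are $L_{a,k}=L$ for all $a$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm returns, on all such instances, a group-fair matching of expected size at least
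\[
\frac{Ln}{c_0F(L/k)}.
\]
In particular, none matches every item with probability at least $L/(c_0F(L/k))$.
\end{theorem}

Let $q$ be prime, let $3\le r\le q$, and let $\cC=\{(\alpha+\beta j)_{j=1}^{r}:\alpha,\beta\in\FF_q\}$. This subgroup of $\FF_q^r$ has $q^2$ elements, and any two coordinates of a uniform element are uniform on $\FF_q^2$. A \emph{test} consists of variables $v_j\in V_j$, for disjoint sets $V_1,\dots,V_r$, and a shift $b\in\FF_q^r$. An assignment $\sigma$ satisfies it if $(\sigma(v_j)-b_j)_j\in\cC$. We use the following case of Chan's theorem on balanced pairwise independent subgroups.

\begin{theorem}[Chan \cite{Chan}]\label{thm:chan}
For fixed $q,r$ as above and fixed $\eta>0$, given a distribution over tests, it is NP-hard to distinguish the following cases. Yes: some assignment satisfies a random test with probability at least $1-\eta$. No: every assignment does so with probability at most $q^{2-r}+\eta$.
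\end{theorem}

\paragraph{Parameters:} Throughout, $\Delta$ is sufficiently large. Put $\theta=L/(k-1)\le2/\log^2\Delta$ and $z=\min\{\theta^{-1/2},\sqrt\Delta\}$. By Bertrand's postulate, choose a prime $q\in[z/2,z]$. Set
\[
t=\Bigl\lfloor\frac1{\theta q^2}\Bigr\rfloor,\qquad W=tq^2\in\Bigl[\frac1{2\theta},\frac1\theta\Bigr],\qquad r=4+2\Bigl\lceil\frac{\log\Delta}{\log q}\Bigr\rceil.
\]
Since $q\ge(\log\Delta)/3$, we have $r\le q$. Choose a prime $D\in[\frac{\Delta-1}{2r},\frac{\Delta-1}{r}]$. Then $D\ge\sqrt\Delta\ge q$ and
\begin{equation}\label{eq:D}
D=\Omega\Bigl(\frac{\Delta\log q}{\log\Delta}\Bigr)=\Omega(F(L/k)).
\end{equation}
Take $\eta=\min\{q^{2-r},1/(100DW)\}$. Given an instance of Theorem~\ref{thm:chan}, put $\nu=\max_j|V_j|$.

\begin{claim}\label{clm:sparse}
In randomized polynomial time we can produce a list of tests, on new variable sets, in which each variable occurs at most $D$ times. With probability at least $0.9$, the list has at least $\nu D/14$ tests and satisfies the following. In the Yes case, some assignment violates at most $\nu/W$ tests. In the No case, every assignment satisfies at most $6\nu$ tests.
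\end{claim}
\begin{proof}
Replace a variable that appears with probability $w$ by $\lceil w\nu\rceil$ copies. A test now uses an independent uniform copy of each of its variables. The optimal value does not change: an assignment to the copies gives a random assignment to the original variables with the same expected value. There are at most $2r\nu$ copies, and each appears with probability at most $1/\nu$.

Sample $s=\nu\lfloor D/6\rfloor\ge\nu D/7$ independent tests. Delete every test that contains a variable occurring more than $D$ times. A given test is deleted with probability at most $r\binom{s}{D}\nu^{-D}\le r2^{-D}\le1/200$. So at least $s/2$ tests remain with probability at least $0.99$.

In the Yes case, Markov's inequality shows that a fixed optimal assignment violates at most $100\eta s\le\nu/W$ sampled tests with probability at least $0.99$. In the No case, a fixed assignment satisfies at least $6\nu$ sampled tests with probability at most
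\[
\binom{s}{6\nu}(2q^{2-r})^{6\nu}\le(Dq^{2-r})^{6\nu}\le q^{-3r\nu},
\]
since $q^{r/2}\ge q^2\Delta$. A union bound over at most $q^{2r\nu}$ assignments completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume the conclusions of Claim~\ref{clm:sparse}. For every test $(v_1,\dots,v_r;b)$ in the list, every $c\in\cC$ and every index $i\in[t]$, create an item. This item gives $v_j$ the \emph{label} $b_j+c_j$. There are $W$ items per test, so
\begin{equation}\label{eq:n}
Ln\ge LW\nu D/14\ge(k-1)\nu D/28.
\end{equation}

Embed the label set injectively in $\FF_D$, and number the occurrences of each variable by distinct elements of $\FF_D$. For each variable $v$ and each $(\alpha,\beta)\in\FF_D^2$, create a \emph{line group}. It contains the items whose test is occurrence $o$ of $v$ and whose label $y$ for $v$ satisfies $o=\alpha y+\beta$. Two points $(y,o)$ and $(y',o')$ lie on a common line of this form exactly when $y\ne y'$ or the points coincide. Thus two items share a line group exactly when they come from the same test or give different labels to a variable. Add one group containing all items. Each item lies in $rD+1\le\Delta$ groups.

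Create $k-1$ \emph{regular} platforms and one \emph{reserve} platform, each adjacent to all items. A regular platform has cap one on every line group. The reserve has cap $\nu$ on the group of all items. All other caps equal $n$. Rankings are arbitrary, and $L_{a,k}=L$ for all $a$.

\emph{Yes case.} Let $\sigma$ violate at most $\nu/W$ tests. Send the items of those tests, at most $\nu$ in total, to the reserve. For $c\in\cC$, let $\sigma_c$ add $c_j$ to the value of every variable in part $j$. It satisfies the same tests as $\sigma$. Let $I_{c,i}$ consist of the items of index $i$ whose labels agree with $\sigma_c$. These $W$ sets partition the items of the satisfied tests, and each respects the caps of a regular platform. Choose $\min\{k-1,W\}$ of the sets uniformly without replacement, and send them to distinct regular platforms. Every item is matched with probability at least $\min\{(k-1)/W,1\}\ge L$, so the instance is feasible.

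\emph{No case.} The items at a regular platform come from distinct tests and have consistent labels. Hence there are at most $6\nu$ of them. By \eqref{eq:n}, every group-fair matching has size at most $7(k-1)\nu\le196Ln/D$.

By \eqref{eq:D}, we can choose $c_0$ so that $c_0F(L/k)\le D/400$. In the Yes case, the assumed algorithm has expected size at least $400Ln/D$. Sizes are at most $n$, so its output exceeds $196Ln/D$ with probability at least $204L/D$, a positive constant. Repeating it distinguishes the two cases of Theorem~\ref{thm:chan} with bounded error.
\end{proof}

\section{Conclusion}
For large $\Delta$ and $k\ge2$, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best achievable loss for an entitlement of density $\theta\le1/\log^2\Delta$ is
\[
\Theta\Bigl(\Delta\min\Bigl\{1,\frac{\log(2/\theta)}{\log\Delta}\Bigr\}\Bigr),
\]
and one lottery attains it for all entitlements together. For constant densities we obtain the exponent $1-\theta$, but we have not determined the best exponent. Our algorithm handles caps only, and it remains open what can be guaranteed when platforms also impose lower bounds on groups.

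\appendix
\section{Proof of Theorem~\ref{thm:ext}}\label{app}
We add a metarounding step \cite{CV} after each successful call to Algorithm~\ref{alg}. Amplify the given approximation algorithm so that, with high probability, all of its polynomially many calls succeed. Given $x$, run the ellipsoid method on
\[
\{w\ge0:\ w\cdot x\ge(1+\eta)\alpha,\quad w(M)\le1\text{ for every group-fair }M\}.
\]
At each point $w$ produced that meets the first two conditions, call the approximation algorithm. A matching of weight above $1$ gives a violated constraint. Otherwise every group-fair matching has weight at most $\alpha$, and we return $w\cdot x\le\alpha$ as a cut in place of the distribution.

If no cut is returned, the polynomially many matchings found make the displayed system infeasible. By LP duality, we can then compute weights $\gamma_M\ge0$ on them with $\sum_M\gamma_M\le(1+\eta)\alpha$ and $\sum_M\gamma_M\mathbf 1_M\ge x$. These give a distribution with marginals at least $x/((1+\eta)\alpha)$. Use it with probability $1/(1+\eta)$, and use the output of Algorithm~\ref{alg} otherwise. Each edge $e$ has marginal at least
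\[
\max\Bigl\{\frac{x_e}{(1+\eta)^2\alpha},\ \frac{x_e}{(1+1/\eta)F(x_e)}\Bigr\}.
\]
This is again an increasing convex function of $x_e$ that vanishes at $0$, so the rest of the proof of Theorem~\ref{thm:main} applies unchanged. \qed

\end{document}
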